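# Sparsest DAGs for Binary Data Can Require Interactions of Linear Order, Even Under the First-Order Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable structure learning for binary data searches for the sparsest directed acyclic graph (DAG) that reproduces the observed distribution. The general formulation uses all $2^p$ interaction features, and on large graphs these are cut down to first or second order. Truncation may seem harmless when the data come from a first-order logistic model. We show that even then it can lose almost all sparsity. For every $\varepsilon>0$ and all large $p$, we construct a first-order logistic model whose sparsest DAG has $O(p\log^{10}p)$ edges, although every representation of interaction order at most $\varepsilon p/200$ has at least $(1-\varepsilon)p^2/2$ edges. The generating model is the only first-order representation of its distribution. Hence the first-order program recovers it exactly, while the general program omits all but a vanishing fraction of its edges. The ratio of edge counts is optimal up to a polylogarithmic factor, and the interaction order is optimal up to a constant factor.

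## 1 Introduction

A strictly positive distribution on $p$ binary variables factorizes along every ordering of the variables. Each conditional distribution is a logistic regression on products of earlier variables, and its nonzero coefficients determine a parent set. Deng and Aragam (2025) use this description to list all minimal graph–parameter pairs for the different orderings. They also give a differentiable program whose population minimizers are the pairs with the fewest edges.

That program has $2^p$ features per node, so in practice the interaction order is restricted. Their two-stage method for large graphs keeps orders one and two. Earlier experiments (Bello et al., 2022) and the later finite-sample theory of Deng, Lee and Aragam (2026) keep order one. Truncation can of course fail if the generating model has higher-order terms. Less is known when the truncated model is *correctly specified*. In their Appendix C.8, Deng and Aragam remark that the first-order and general programs may disagree even then, since a sparsest pair may involve higher-order terms. They give no example or bound.

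The size of this disagreement determines how far their guarantee can be improved. If it were small, the cheap program would approximate the general one on logistic data. If it vanished at a moderate interaction order, a much smaller feature map would suffice. We rule out both possibilities.

Our contributions are the following.

1. We construct an almost complete first-order logistic DAG whose distribution has a representation with $O(p\log^{10}p)$ edges (Theorem 1). The ratio of edge counts is $\Omega(p/\log^{10}p)$, and no distribution has a ratio above $p/2$ (Proposition 1).
2. We show that the gap persists up to interaction order $\Omega(p)$. Consequently, any feature map that is closed under taking subsets and supports a sparse representation has $2^{\Omega(p)}$ features.
3. We show that the example is identifiable within the first-order model. The first-order program returns the true graph, and the general program misses almost all of it (Corollary 1).

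## 2 Related work

We first review the guarantees that our example limits, and then the ideas on which it draws.

**Sparsest representations.** Raskutti and Uhler (2018) study selection of the sparsest DAG over all orderings. Deng et al. (2024) reach this target by combining the acyclicity constraint of Zheng et al. (2018) with a quasi-MCP penalty. Deng and Aragam (2025) extend the approach to the multivariate Bernoulli model of Dai et al. (2013). Deng, Lee and Aragam (2026) prove finite-sample recovery of the sparsest representation *within* a generalized linear family. We compare that target with the unrestricted one. We know of no earlier quantitative separation between them for a correctly specified logistic model.

**Reordering parametric models.** A Gaussian distribution has linear conditionals in every ordering. A dense Gaussian DAG may have a sparse equivalent, but that equivalent is again linear, so the two targets coincide. Logistic conditionals are known not to be closed under reordering; see Remark 2 of Deng, Lee and Aragam (2026). Biazzo (2023) and Biswal et al. (2026) study the conditionals that an ordering produces for an Ising model. Our lower bound must hold simultaneously for all orderings with low-order conditionals.

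**Auxiliary variables and noisy computation.** Splitting an interaction by an auxiliary variable is classical (Fisher, 1959; Edwards and Sokal, 1988). So is inverting a known noise channel (Warner, 1965; Temme et al., 2017). We count using the redundant modulus of Shenoy and Kumaresan (1989). First-order logistic models are the sigmoid belief networks of Neal (1992). Our Lemma 3 combines a square-root table lookup, as in the threshold circuits of Siu et al. (1991), with the fixed-point argument by which Smirnov (2026) makes approximating networks exact. In such representation theorems the auxiliary units are summed out. Here every unit is observed and contributes to the edge count.

## 3 Preliminaries

Let $P$ be a strictly positive distribution on $\{0,1\}^V$, where $|V|=p$. Write $\sigma(y)=1/(1+e^{-y})$ and $A(y)=\log(1+e^y)$. Every real function of binary variables is a unique multilinear polynomial, and *degree* refers to that polynomial.

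For an ordering $\pi$ of $V$, let $f_{\pi,v}$ be the logit of $X_v$ given its predecessors. The DAG $G_\pi$ contains $u\to v$ when $f_{\pi,v}$ depends on $x_u$. We call $(f_\pi,G_\pi)$ a *representation* of $P$. These pairs form the equivalence class $\mathcal E$ of Deng and Aragam (2025). We identify a graph with its edge set.

**Definition 1 (Interaction order).** Let $\operatorname{ord}(\pi)=\max_v\deg f_{\pi,v}$, and define
$$
s_k(P)=\min\{|G_\pi|:\operatorname{ord}(\pi)\le k\},\qquad s(P)=\min_\pi|G_\pi|.
$$

If $P$ factorizes along a DAG $G$ with topological sort $\pi$, then $G_\pi\subseteq G$. Thus $s(P)$ is the least number of edges of any DAG along which $P$ factorizes.

**Definition 2 (First-order logistic model).** This model consists of a DAG $G^0$, intercepts $c_v$ and nonzero edge weights $w_{uv}$, with
$$
P(X_v=1\mid X_{\mathrm{PA}(v)})=\sigma\Big(c_v+\sum_{u\in \mathrm{PA}(v)}w_{uv}X_u\Big).
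$$

This is Assumption 1 of Deng and Aragam (2025). A *coin* is a parentless node with intercept zero. It is *private to $v$* if $v$ is its only child. A node is *locked* if it has at least 16 private coins with a common nonzero weight. A set of nodes is *ancestral* if it contains the parents of all its members.

## 4 First-order logistic data: An almost maximal gap

### 4.1 Main result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $p_0$ with the following property. Let $p\ge p_0$ and $w\ne0$. There is a first-order logistic model on $p$ nodes, with graph $G^0$ and distribution $P$, and a set $E\subseteq G^0$ of at least $(1-\varepsilon)p^2/2$ edges of weight $w$, such that:*

*(a) $s(P)\le Cp\log^{10}p$.*

*(b) $E\subseteq G_\pi$ whenever $\operatorname{ord}(\pi)\le\varepsilon p/200$.*

*(c) Every $\pi$ with $\operatorname{ord}(\pi)\le2$ is a topological sort of $G^0$. Hence the generating model is the only representation of order at most two.*

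The gap cannot be much larger.

**Proposition 1.** *For every $P>0$ and every ordering $\pi$, we have $|G_\pi|\le (p/2)\,s(P)$.*

Take $\varepsilon=1/2$ and $p$ large. For every $1\le k\le p/400$, the two results give
$$
\frac{cp}{\log^{10}p}\ \le\ \max_P\frac{s_k(P)}{s(P)}\ \le\ \frac p2 ,
$$
where $c>0$ is absolute and the maximum is over first-order logistic models with at least one edge.

**Remark 1.** By (b), a representation with fewer than $(1-\varepsilon)p^2/2$ edges uses a monomial of degree above $\varepsilon p/200$. A feature map that contains this monomial and is closed under taking subsets has more than $2^{\varepsilon p/200}$ entries. This holds even if the map is chosen with knowledge of $P$.

### 4.2 Consequences for continuous structure learning

The program of Deng and Aragam (2025) gives node $v$ the logit $\sum_{S\not\ni v}h^{S,v}\prod_{u\in S}x_u$. It sets $W_{uv}=\sum_{S\ni u}(h^{S,v})^2$ and requires the support of $W$ to be acyclic. Its population objective is the expected negative log-likelihood plus $\sum_{u\neq v}p_{\lambda,\delta}(W_{uv})$, where
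$$
p_{\lambda,\delta}(y)=\begin{cases}\lambda\,(y-y^2/(2\delta)),&0\le y<\delta,\\ \lambda\delta/2,&y\ge\delta.\end{cases}
$$
The *order-$k$ program* adds the constraints $h^{S,v}=0$ for $|S|>k$. For $k=1$ one may equally use $W_{uv}=|h^{\{u\},v}|$.

**Corollary 1.** *Let $P$ be as in Theorem 1. For all sufficiently small $\delta$, and then all sufficiently small $\lambda$, the following hold in the population.*

1. *The programs of orders one and two have the generating model as their unique minimizer.*
2. *For $1\le k\le\varepsilon p/200$, every minimizer of the order-$k$ program contains $E$.*
3. *Every minimizer of the unrestricted program contains only an $O(\log^{10}p/p)$ fraction of the adjacencies of $G^0$.*

**Remark 2.** The example is unfaithful to $G^0$. This is unavoidable, because a faithful generating DAG is sparsest (Raskutti and Uhler, 2018). The result concerns the guarantee that holds without faithfulness. The weights outside $E$ are finely tuned and may be very large, and we make no finite-sample claim.

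## 5 Construction: Effects that imitate mediators

The idea is already visible on three nodes. Suppose $X_1\to X_2$ has weight $w$, and write
$$
e^{wx_1x_2}=\sum_{z\in\{0,1\}}a(x_1,z)\,b(x_2,z)
$$
with positive $a$ and $b$. Generate a common effect $z$ with probability $a(x_1,z)b(x_2,z)e^{-wx_1x_2}$. The direct interaction cancels in the joint distribution, so $X_1$ and $X_2$ are independent given this effect.

We use $o(p)$ such effects to cancel almost $p^2/2$ interactions. We then ensure that no low-order representation can place these effects before their causes.

Throughout, $p$ is large and implied constants depend only on $\varepsilon$. Choose integers $L$ and $d\geq1$, with $L+1$ a power of two, and define $n$ and $R$ so that
$$
\log^{10}p\le L\le3\log^{10}p,\qquad n=2^dL\in\Big(\frac{\varepsilon p}{20},\frac{\varepsilon p}{10}\Big],\qquad R=\lfloor p/n\rfloor-2 .
$$
In particular, $n$ is even and $R=O(1)$.

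### 5.1 The core

The *core* consists of $R$ layers of $n$ nodes. Each layer is divided into $2^d$ *blocks* of size $L$. Write $x$ for the core variables, $x_r$ for those in layer $r$, and $K_r$ for the number of ones in $x_r$. Every node of layer $r$ has logit
$$
T_r=w\sum_{r'<r}(K_{r'}-n/2).
$$
Let $E$ be the set of core edges. Since $Rn\ge p-3n$,
$$
|E|=\binom R2n^2\ge\frac{(p-3n)(p-4n)}2\ge(1-\varepsilon)\frac{p^2}2 .
$$

### 5.2 Counting with noisy formulas

Let $\Gamma=\{0,\dots,2^\ell-1\}$, with elements stored as $\ell$ bits. A *formula* on a layer is a rooted binary tree in which every vertex $g$ has a value $u_g\in\Gamma$. At a leaf, $u_g$ is a function of the number of ones in one block. At an internal vertex with children $g',g''$, it is a function $o_g(u_{g'},u_{g''})$. The value of the formula is the value at its root.

Let $\mathcal T$ be the complete binary tree whose leaves are the blocks of the layer.

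**Lemma 1 (Counting).** *There are $t,\ell\ge1$ with $2^\ell=O(\log p)$ and $t\ell=O(\log p)$, formulas $F_0,\dots,F_t$, and functions $\psi_i:\Gamma\to\mathbb R$, such that*
$$
K_r=\sum_{i=0}^t\psi_i(F_i(x_r)).
$$
*Each $F_i$ consists of at most $t+1$ copies of $\mathcal T$, joined above their roots by at most $t$ further vertices.*

Thus each formula has $O(t2^d)$ vertices and depth $O(\log p)$.

Deterministic evaluation would violate positivity, so we add noise. For $\eta\in(0,1)$ define the stochastic matrix
$$
N_\eta(u,z)=(1-\eta)\mathbb 1\{u=z\}+\eta2^{-\ell}.
$$
It is invertible, the rows of $N_\eta^{-1}$ sum to one, and $N_\eta^{-1}\to I$ as $\eta\to0$.

**Lemma 2 (Noisy evaluation).** *Let $F$ be a formula and $\eta\in(0,1)$. There are numbers $\eta_g\in(0,\eta]$, with $\eta_{\rm root}=\eta$, and strictly positive probability kernels $M_g,Q_g$, such that the two expressions*
$$
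\nu_F(z\mid x)=\prod_{g\text{ leaf}}N_{\eta_g}(u_g,z_g)\prod_{g\text{ internal}}M_g(z_g\mid z_{g'},z_{g''}),\tag{1}
$$
$$
\nu_F(z\mid x)=N_\eta(u_{\rm root},z_{\rm root})\prod_{g\text{ internal}}Q_g(z_{g'},z_{g''}\mid z_g,u_{g'},u_{g''})\tag{2}
$$
*define the same distribution. Under it, $z_g$ has law $N_{\eta_g}(u_g,\cdot)$ for every $g$.*

### 5.3 Decoys and readers

Let $\alpha=(r',r,i,j)$ range over $1\le r'<r\le R$ and $0\le i,j\le t$. Put
$$
\phi_\alpha(v,u)=e^{w\psi_i(v)\psi_j(u)},\qquad \tilde\phi_\alpha(v,z)=\sum_uN_\eta^{-1}(z,u)\phi_\alpha(v,u).
$$
Given the core, draw independently for each $\alpha$ an array $z^\alpha$, indexed by the vertices of $F_j$, from
$$
q_\alpha(z\mid x)=\nu_{F_j}(z\mid x_r)\,\frac{\tilde\phi_\alpha(F_i(x_{r'}),z_{\rm root})}{\phi_\alpha(F_i(x_{r'}),F_j(x_r))}.\tag{3}
$$
We call the bits of these arrays *decoys*.

Expression (3) sums to one, because $\sum_zN_\eta(u,z)\tilde\phi_\alpha(v,z)=\phi_\alpha(v,u)$. As $\eta\to0$, we have $\tilde\phi_\alpha\to\phi_\alpha$, and $\nu_{F_j}$ concentrates on the noiseless array $(u_g)$. Fix $\eta$ so small that, for all $\alpha$ and $x$, the law $q_\alpha$ is strictly positive and gives the noiseless array probability above $1/2$.

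By Lemma 1, the product of the denominators in (3) over $i,j$ is $e^{wK_{r'}K_r}$. Therefore the conditional law of layer $r$ and its decoys, given the earlier layers and their decoys, is
$$
e^{-nA(T_r)}\;e^{-w(r-1)nK_r/2}\prod_{\alpha=(r',r,i,j)}\tilde\phi_\alpha(F_i(x_{r'}),z^\alpha_{\rm root})\;\nu_{F_j}(z^\alpha\mid x_r).\tag{4}
$$
Here $r$ is fixed in the product. The direct interaction between layer $r$ and the earlier layers has cancelled.

Next we generate the decoys by local operations. List the bits of each $z^\alpha$ from the root downward, with sibling vertices consecutive. By (2) and (3), the probability that a decoy $y$ equals one, given the core and the earlier decoys, has the form
$$
\rho_y(a,F'(x),F''(x))\in(0,1),
$$
where $a$ consists of at most $3\ell$ earlier decoys. At the root, $F'$ and $F''$ are $F_i$ on layer $r'$ and $F_j$ on layer $r$. At the children of a vertex $g$, they are the subformulas rooted at $g'$ and $g''$.

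Give $y$ its own independent noisy evaluations of $F'$ and $F''$, with root noise $\eta'$, generated bit by bit according to (1). Together they form the *reader* of $y$. If their roots are $\hat z',\hat z''$, set $y=1$ with probability
$$
\tilde\rho_y(a,\hat z',\hat z'')=\sum_{u',u''}N_{\eta'}^{-1}(\hat z',u')\,N_{\eta'}^{-1}(\hat z'',u'')\,\rho_y(a,u',u'').\tag{5}
$$
This lies in $(0,1)$ for small $\eta'$. Averaging (5) over the reader gives exactly $\rho_y$, so the joint law of the core and decoys is unchanged.

### 5.4 The barrier

Add a set $Z$ of $n$ coins and two further coins $\mu,\mu'$. Add a node $\zeta$ whose logit is the sum of all core variables and these $n+2$ coins. Then add a node $\tau$ with
$$
P(\tau=1\mid\zeta,\mu,\mu')=\tfrac12+\tfrac14\,\zeta\,(\mu-\mu').\tag{6}
$$
Finally, replace every decoy or reader bit $y$ by $y\oplus\tau$, and add $\tau$ to its parents. We call this strictly positive Bayesian network the *template*.

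Exchanging $\mu$ and $\mu'$ shows that $\mathbb E[\zeta(\mu-\mu')\mid x,X_Z]=0$. Hence
$$
\text{the core, } X_Z \text{ and } \tau \text{ are mutually independent.}\tag{7}
$$
An unrestricted ordering can therefore put $\tau$ first at little cost. We will show that a low-order one must put $\zeta$ after the core and before every decoy.

### 5.5 Logistic implementation

It remains to make every conditional distribution first-order.

**Lemma 3 (Gadgets).** *Let a binary vector $\xi$ and a bit $\beta$ have a strictly positive joint law. Let $f$ be an affine function of $\xi$ with range exactly $\{0,\dots,2^m-1\}$, and let $\rho:\{0,\dots,2^m-1\}\times\{0,1\}\to(0,1)$. There is a first-order logistic network with inputs $(\xi,\beta)$ and $O(2^{m/2})$ new nodes such that:*

*(i) Every new node is either a locked node, called a gate, or a private coin of a gate.*

*(ii) One gate $y$, the output, satisfies $P(y=1\mid\xi,\beta)=\rho(f(\xi),\beta)$.*

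*(iii) No gate other than the output is independent of $\beta$.*

Replace each of the following template nodes by the output of its own gadget.

- For $\tau$, take $\beta=\zeta$ and $f=\mu+2\mu'$.
- For a reader bit at a leaf, take $\beta=\tau$. Let $f$ be the block count plus $L+1$ times the binary value of the earlier bits at that leaf.
- For any other reader bit or decoy, take $\beta=\tau$. Let $f$ be the binary value of its other parents, of which there are at most $5\ell$.

The joint law of the template variables is unchanged.

**Lemma 4 (Size).** *There are $O(p/\log^6p)$ decoy and reader bits, and every gadget has $O(\log^{11/2}p)$ nodes.*

The network thus has $Rn+n+O(p/\sqrt{\log p})\le(R+2)n\le p$ nodes. Add isolated coins to reach exactly $p$. This is the model of Theorem 1. Its three properties are proved in Appendix B.8.

## 6 Conclusion

Correct specification does not make low interaction order sufficient for finding a sparse DAG. For first-order logistic data, the worst-case cost of truncation is a factor $p^{1-o(1)}$ in the number of edges, and it remains so up to an interaction order proportional to $p$. The same example shows that enlarging a correct, identifiable logistic model to the full multivariate Bernoulli family can destroy recovery of the generating graph.

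We have not optimized the exponent 10, and we do not know whether the logarithmic factor can be removed. We also do not know whether a comparable gap occurs with uniformly bounded weights.

## Appendix A. Preliminary Technical Results

The first lemma is the source of all our degree bounds. We use it together with the fact that fixing variables cannot increase the degree.

**Lemma 5.** *Suppose that the multisets $\{a_1,a_2\}$ and $\{a_3,a_4\}$ of real numbers differ, and let*
$$
B(y)=A(y+a_1)+A(y+a_2)-A(y+a_3)-A(y+a_4).
$$
*If $c\ne0$ and $m\ge5(k+1)$, then $B(c(x_1+\dots+x_m))$ has degree greater than $k$ on $\{0,1\}^m$. In particular, this holds for $B(y)=A(y+a)-A(y+a')$ with $a\ne a'$.*

The second lemma applies to a node with many private coins. In a low-order representation, such a node follows all its parents, and intervening on it cannot change the joint law of its predecessors.

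**Lemma 6 (Barrier).** *In a first-order logistic model, let $\zeta$ have parent set $S\sqcup Z$, where $Z$ consists of at least $5k+6$ private coins of weight one. Let $P^b$ be the law of $V\setminus(Z\cup\{\zeta\})$ when the equation for $\zeta$ is replaced by $\zeta=b$.*

*Suppose that $\operatorname{ord}(\pi)\le k$, and let $U$ be the set of predecessors of $\zeta$ in $\pi$. Then $S\cup Z\subseteq U$, and $P^0$ and $P^1$ have the same marginal on $U\setminus Z$.*

The last lemma adapts the consistency results of Deng et al. (2024) and Deng and Aragam (2025) to a truncated feature map. We include a proof for completeness.

**Lemma 7.** *Let $P>0$ have a representation of order at most $k$. For all sufficiently small $\delta$, and then all sufficiently small $\lambda$, the population minimizers of the order-$k$ program are exactly the representations of order at most $k$ with $s_k(P)$ edges.*

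## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $q_1<\dots<q_t$ be the shortest initial list of primes whose product $q_*$ exceeds $n$. Let $q_0$ be the next prime, and put $\ell=\lceil\log_2q_0\rceil$. Chebyshev's estimates give $q_0=O(\log p)$ and $t=O(q_0/\log q_0)$. These imply the stated bounds.

For a layer with count $K$, define
$$
F_i=K\,(q_*/q_i)^{-1}\bmod q_i\qquad(1\le i\le t).
$$
The integer $\sum_{i\ge1}F_iq_*/q_i$ is congruent to $K$ modulo $q_*$ and lies in $[0,tq_*)$. Since $0\le K<q_*$, it equals $K+F_0q_*$ for an integer $0\le F_0<t<q_0$. We may therefore take $\psi_i(u)=uq_*/q_i$ for $i\ge1$ and $\psi_0(u)=-uq_*$. Reducing modulo $q_0$ gives
$$
F_0=\Big(-Kq_*^{-1}+\sum_{i=1}^tF_i\,q_i^{-1}\Big)\bmod q_0 .
$$

Any quantity $cK\bmod q_i$, with $c$ an integer, is computed on one copy of $\mathcal T$ by modular addition. This gives $F_1,\dots,F_t$. For $F_0$, take fresh copies computing these $t$ values and one computing $-Kq_*^{-1}\bmod q_0$. Add the terms $F_iq_i^{-1}$ using $t$ further vertices. ∎

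### B.2 Proof of Lemma 2

Choose the noise levels from the root downward. Given $\eta_g$, give both children a level $\tilde\eta\le\eta_g$, and set
$$
M_g(z\mid z',z'')=\sum_{u',u''}N_{\tilde\eta}^{-1}(z',u')\,N_{\tilde\eta}^{-1}(z'',u'')\,N_{\eta_g}(o_g(u',u''),z).
$$
This sums to one over $z$. As $\tilde\eta\to0$ it tends to $N_{\eta_g}(o_g(z',z''),z)>0$, so it is strictly positive for small $\tilde\eta$. By construction,
$$
\sum_{z',z''}N_{\tilde\eta}(u',z')\,N_{\tilde\eta}(u'',z'')\,M_g(z\mid z',z'')=N_{\eta_g}(o_g(u',u''),z).\tag{8}
$$
Under (1), disjoint subtrees are independent. Induction from the leaves, using (8), gives the stated marginals.

By (8) again,
$$
Q_g(z',z''\mid z,u',u'')=\frac{N_{\tilde\eta}(u',z')\,N_{\tilde\eta}(u'',z'')\,M_g(z\mid z',z'')}{N_{\eta_g}(o_g(u',u''),z)}
$$
is a strictly positive probability kernel. When it is substituted into (2), the factors $N_{\eta_g}(u_g,z_g)$ at internal vertices cancel, leaving (1). ∎

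### B.3 Proof of Lemma 3

Let $D=2^{\lceil m/2\rceil}$ and $D'=2^{\lfloor m/2\rfloor}$. Each value of $f$ is uniquely $iD+j$ with $0\le i<D'$ and $0\le j<D$. Take real parameters $\theta=(\theta^b_{ij})$ and a large $\gamma$.

For each $b\in\{0,1\}$, create a group of gates with the following logits:
$$
\begin{aligned}
c^b_i&:\quad\gamma\big(f-iD+\tfrac12\big),&&1\le i<D',\\
e^b_j&:\quad\gamma\Big(f-D\sum_{i=1}^{D'-1}c^b_i-j+\tfrac12\Big),&&1\le j<D,\\
g^b_i&:\quad\theta^b_{i0}+\sum_{j=1}^{D-1}(\theta^b_{ij}-\theta^b_{i,j-1})e^b_j-\gamma(1-c^b_i+c^b_{i+1}),&&0\le i<D'.
\end{aligned}
$$
Here $c^b_0=1$ and $c^b_{D'}=0$ are constants. Add $-\gamma^2\mathbb 1\{\beta\ne b\}$ to every logit in group $b$. The output $y$ has logit $\gamma(\sum_{b,i}g_i^b-\frac12)$. Finally, give every gate 16 private coins of weight $1/\gamma$. All logits are affine, there are $O(2^{m/2})$ nodes, and (i) holds.

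The inputs enter only through $(f,\beta)$. Let $\Psi_\gamma(\theta)^b_{ij}$ be the logit of $P(y=1\mid f=iD+j,\ \beta=b)$. It is continuous in $\theta$. For these inputs, the following hold with probability tending to one as $\gamma\to\infty$:

- All gates in group $1-b$ are zero.
- We have $c^b_{i'}=\mathbb 1\{i'\le i\}$ and $e^b_{j'}=\mathbb 1\{j'\le j\}$ for all $i',j'$.
- We have $g^b_{i'}=0$ for $i'\ne i$, and $y=g^b_i$.

With these values of the $c$ and $e$ gates, the logit of $g_i^b$ is $\theta^b_{ij}+O(1/\gamma)$. Hence $\Psi_\gamma(\theta)\to\theta$, uniformly on compact sets.

Let $\theta^*$ be the array of logits of $\rho$. For large $\gamma$, the map
$$
\theta\mapsto\theta^*+\theta-\Psi_\gamma(\theta)
$$
sends the cube $\|\theta-\theta^*\|_\infty\le1$ into itself. By Brouwer's theorem it has a fixed point. At that point $\Psi_\gamma(\theta)=\theta^*$, which is (ii).

For (iii), let $v$ be a gate in group $b$. Then $P(v=1\mid\beta\ne b)\to0$. In contrast, $P(v=1\mid\beta=b)$ stays bounded away from zero. Indeed, every value of $f$ has positive probability given $\beta=b$. In the limit, the $c$ and $e$ gates equal one when $f=2^m-1$, and $g_i^b$ equals one with probability $\sigma(\theta_{i0}^b)$ when $f=iD$. Both estimates are uniform on the cube, so (iii) holds for large $\gamma$. ∎

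### B.4 Proof of Lemma 4

Fix $\alpha$. An internal vertex $g$ accounts for the $2\ell$ decoys at its children. Each of their readers has at most $\ell$ bits per vertex of the subformula rooted at $g$. The sizes of all subformulas sum to $O(t2^d\log p)$, because the depth is $O(\log p)$. The $\ell$ decoys at the root have readers of $O(\ell t2^d)$ bits each.

Thus $\alpha$ contributes $O(\ell^2t2^d\log p)$ bits. There are $O(t^2)$ indices $\alpha$, and $2^d\le p/L$. The total is
$$
O\big(t^3\ell^2\,(p/L)\log p\big)=O\big((p/L)\log^4p\big)=O(p/\log^6p).
$$
Every gadget has $2^m\le\max\{(L+1)2^\ell,2^{5\ell}\}=O(\log^{11}p)$. Lemma 3 gives the bound on its size. ∎

### B.5 Proof of Lemma 5

A symmetric multilinear polynomial of degree at most $k$ is, on the cube, a polynomial of degree at most $k$ in the sum of its variables. If the claim fails, $B$ therefore agrees with a polynomial of degree at most $k$ at $m+1\ge5k+6$ distinct points. By Rolle's theorem, $B^{(k+1)}$ has at least $4k+5$ real zeros.

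In the variable $\omega=e^y$,
$$
A^{(k+1)}(y+a)=\Big(\omega\frac{d}{d\omega}\Big)^k\frac{\omega}{\omega+e^{-a}} .
$$
This rational function is bounded at infinity. Its only pole is at $-e^{-a}$, and that pole has order exactly $k+1$. Since the multisets differ, some pole survives in $B^{(k+1)}$. So $B^{(k+1)}$ is a nonzero rational function of $\omega$ whose numerator has degree at most $4k+4$. This contradicts the number of zeros. ∎

### B.6 Proof of Lemma 6

Write the logit of $\zeta$ as $a+j$, where $a=a(x_S)$ is affine and $j=\sum_{v\in Z}x_v$. For $S\subseteq J\subseteq V\setminus(Z\cup\{\zeta\})$, summing the factorization over the other variables gives
$$
P(x_J,x_Z,\zeta=b)=2^{-|Z|}\,e^{b(a+j)-A(a+j)}\,P^b(x_J).\tag{9}
$$

**The parents precede $\zeta$.** Let $u$ be the last member of $S\cup Z\cup\{\zeta\}$ in $\pi$. The prefix ending at $u$ has a law of the form (9).

Suppose that $u\ne\zeta$, and let $c\ne0$ be the weight of $u\to\zeta$. Fix all predecessors of $u$ outside $Z$, and let $j'$ be the sum over $Z\setminus\{u\}$. The logit of $u$ is then a constant plus $A(a'+j')-A(a'+c+j')$, for some $a'$. By Lemma 5 its degree exceeds $k$, a contradiction. Hence $S\cup Z\subseteq U$.

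**The predecessors are unaffected by $\zeta$.** Put $\Delta_J=\log\big(P^1(x_J)/P^0(x_J)\big)$. Summing (9) over $b$ yields
$$
\log P(x_J,x_Z)=\log\big(2^{-|Z|}P^0(x_J)\big)+A(a+\Delta_J+j)-A(a+j).\tag{10}
$$
Call a prefix of $\pi$ *bad* if it equals $J\cup Z$ for a set $J$ as above with $\Delta_J\not\equiv0$. It suffices to show that no prefix is bad. Otherwise take a shortest bad prefix, and let $u$ be its last element.

Suppose first that $u\in Z$. Fix $x_J$ with $\Delta=\Delta_J(x_J)\ne0$. By (10), the logit of $u$ is
$$
A(a+\Delta+1+j')+A(a+j')-A(a+\Delta+j')-A(a+1+j').
$$
Since $a\notin\{a+\Delta,a+1\}$, Lemma 5 gives degree above $k$. Therefore $u\in J$.

Fix any values on $J\setminus\{u\}$, and let $a_i,\Delta_i$ be the values of $a,\Delta_J$ at $x_u=i$. The logit of $u$ is a constant plus
$$
A(a_1+\Delta_1+j)+A(a_0+j)-A(a_0+\Delta_0+j)-A(a_1+j).
$$
Lemma 5 forces $\{a_1+\Delta_1,a_0\}=\{a_0+\Delta_0,a_1\}$ as multisets.

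If $u\in S$, then $a_0\ne a_1$, so $\Delta_0=\Delta_1=0$. The fixed values were arbitrary, so $\Delta_J\equiv0$, a contradiction.

If $u\notin S$, then $a_0=a_1$, so $\Delta_0=\Delta_1$. Thus $\Delta_J$ does not depend on $x_u$. Summing $P^1(x_J)=e^{\Delta_J}P^0(x_J)$ over $x_u$ gives $\Delta_{J\setminus\{u\}}=\Delta_J$. Removing $u$ leaves a shorter bad prefix, again a contradiction. ∎

### B.7 Proof of Lemma 7

For feasible coefficients $H$, the population loss is the entropy of $P$ plus $\mathrm{KL}(P\|P_H)$. Subtract the entropy from the objective.

Fix $\pi$, and consider the linear space of coefficients of order at most $k$ that respect $\pi$. On this space the divergence is continuous. It tends to infinity with $\|H\|$, because $P>0$ and the monomials are linearly independent. It vanishes only at $f_\pi$ if $\operatorname{ord}(\pi)\le k$, and nowhere otherwise. There are finitely many orderings. Hence, as the divergence tends to zero, the distance from $H$ to the finite set of representations of order at most $k$ tends to zero uniformly.

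Choose $\delta$ below every nonzero entry $W_{uv}$ of those representations. Each then has objective $|G_\pi|\lambda\delta/2$.

Now let a feasible $H$ have objective at most $s_k(P)\lambda\delta/2$. Its divergence is at most $p^2\lambda\delta$. For small $\lambda$, it is therefore so close to one of these representations that $W_{uv}(H)>\delta$ on all of the corresponding graph $G_\pi$. Its penalty alone is at least $s_k(P)\lambda\delta/2$. So its divergence is zero, and it is a representation with $s_k(P)$ edges. ∎

### B.8 Proof of Theorem 1

**Part (a).** We factorize $P$ in five stages and count the parents.

*Stage 1: the node $\tau$.* Put $\tau$ first and make it a parent of every other node, at a cost of fewer than $p$ edges. In Stages 2 and 3 we may then use the decoy and reader bits as they were before the replacement $y\mapsto y\oplus\tau$. These bits are generated from the core and fresh randomness. By (7), they and the core are jointly independent of $(\tau,X_Z)$.

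*Stage 2: the core and decoys.* Proceed layer by layer, using (4). For layer $r$, attach a bag $Y_e$ to each vertex $e$ of $\mathcal T$. It contains the bits of $z_g^\alpha$ for every $\alpha=(r',r,i,j)$ and every copy $g$ of $e$ in $F_j$. Add the bits at the joining vertices to the root bag. Add each block to its leaf bag. Every bag contains $O(t^3\ell)=O(\log^3p)$ decoys and at most $L$ core nodes, and the root bag contains no core node.

Expand (4) using (1), and split the factor involving $K_r$ over the blocks. A factor that involves earlier layers involves no bag other than the root bag. Every other factor involves a single bag, or a bag and its two children. Summing from the leaves upward therefore rewrites (4) as
$$
P(Y_{\rm root}\mid x_1,\dots,x_{r-1})\prod_{e\text{ internal}}P(Y_{e'},Y_{e''}\mid Y_e).
$$
Apply the chain rule inside each factor. The $R$ root bags need $O(p\log^3p)$ edges in total. Every other bit needs $O(L)$ parents. This stage costs $O(pL)$ edges.

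*Stage 3: the readers.* Given the core and all decoys, distinct readers are independent. The reader of $y$ has law proportional to $\nu_{F'}\nu_{F''}$ times the likelihood of $y$ given by (5). That likelihood involves the reader only through its two roots.

Generate those roots first. As parents they need $y$, the decoys in $a$, the earlier root bits, and the blocks read by $F'$ and $F''$. Generate the rest of the reader from the top down by (2). A bit at a child of $g$ needs at most $3\ell$ reader bits and the blocks at the leaves below $g$.

If the reader has $b$ leaves in total, each of its $O(\log p)$ levels costs $O(\ell Lb)$ edges. The reader has at least $\ell b$ bits, so the cost per bit is $O(L\log p)$. By Lemma 4, this stage costs $O(p\log^5p)$ edges.

*Stage 4: the barrier.* The coins in $Z$ are independent of one another and of everything placed so far. They need no parents. Then place $\mu,\mu',\zeta$, with all predecessors as parents. This costs at most $3p$ edges and completes the template.

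*Stage 5: the remaining nodes.* Call the nodes of a gadget other than its output its *interior*. Given the template, the interiors are independent. The law of each depends only on the inputs and output of its gadget, of which there are $O(L)$. By Lemma 4 and the chain rule, each interior node needs $O(L)$ parents. The isolated coins need none.

The total is $O(pL)=O(p\log^{10}p)$, which proves (a).

**Two degree bounds.** Let $k=\lfloor\varepsilon p/200\rfloor$. For large $p$ we have $k\ge2$ and $n\ge5k+6$. Let $h_v$ denote the logit of $v$ in the generating model.

Let $U$ be ancestral in $G^0$, and let $u\in U$. The marginal on $U$ is the product of the generating conditionals. So the logit of $u$ given $U\setminus\{u\}$ is
$$
h_u+\sum_{v\in U:\ u\to v}\Big(w_{uv}x_v-A(h_v|_{x_u=1})+A(h_v|_{x_u=0})\Big).\tag{11}
$$

*(I) If $u$ has a locked child $v\in U$, then (11) has degree greater than two.* At least 15 of the equally weighted private coins of $v$ differ from $u$, and all lie in $U$. They occur in (11) only through $h_v$. Fix the other variables and apply Lemma 5.

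*(II) If $u$ has a child in $U$, and all its children in $U$ are core nodes, then (11) has degree greater than $k$.* In this case $u$ is a core node, say in layer $r$. Let $r^*$ be the last layer containing a child of $u$ in $U$. All layers before $r^*$ lie in $U$.

Fix each of these layers, except layer $r$, at a configuration with $n/2$ ones. Fix all other variables outside layer $r$ arbitrarily. Let $j$ be the sum of the $n-1$ variables of layer $r$ other than $x_u$. Every child $v$ in (11) now has $h_v=w(x_u+j-n/2)$. Thus (11) is a constant minus a positive multiple of
$$
A\big(w(j+1-n/2)\big)-A\big(w(j-n/2)\big),
$$
and Lemma 5 applies.

**Part (c).** Let $\operatorname{ord}(\pi)\le2$. We show by downward induction that every prefix of $\pi$ is ancestral. This is true of $V$.

Let $U$ be an ancestral prefix with last element $u$. Every node that has a parent is either a core node or locked. If $u$ had a child in $U$, then (I) or (II) would contradict $\operatorname{ord}(\pi)\le2$. So $U\setminus\{u\}$ is ancestral. Hence $\pi$ is a topological sort of $G^0$, and its conditionals are the generating ones.

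**Part (b).** Let $\operatorname{ord}(\pi)\le k$, and let $U$ be the set of predecessors of $\zeta$. By Lemma 6, $U$ contains the core, $Z$, $\mu$ and $\mu'$. Moreover, $P^0$ and $P^1$ agree on $U\setminus Z$.

Let $v$ be a gate in the gadget of a decoy or reader bit. We claim that $v\notin U$. Together, these gadgets form a network whose only external inputs are the core $x$ and $\tau$. Let $\kappa(x,\tau)$ be the probability that $v=1$ for given values of these inputs. There is an $x$ with $\kappa(x,0)\ne\kappa(x,1)$:

- If $v$ is not an output, this follows from Lemma 3(iii) and the independence of the core and $\tau$.
- If $v$ is an output, then $\kappa(x,1)=1-\kappa(x,0)$. When $\tau=0$, it equals its noiseless value with probability above $1/2$. For decoys this follows from the choice of $\eta$, and for readers from Lemma 2. So $\kappa(x,0)\ne1/2$.

For such an $x$, equation (6) gives
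$$
P^b(v=1\mid x,\ \mu=1,\ \mu'=0)=\kappa(x,0)+\Big(\frac12+\frac b4\Big)\big(\kappa(x,1)-\kappa(x,0)\big).
$$
The right side depends on $b$. Since $P^0$ and $P^1$ agree on $U\setminus Z$, the claim follows.

Consequently, every node of $U$ outside the core is a coin or a gate in the gadget of $\tau$. By (9) and the agreement of $P^0$ and $P^1$, the marginal of $P$ on $U$ is the same as when $\zeta$ is set to zero. Under that intervention, these coins and gates are jointly independent of the core. Hence the core is independent of the rest of $U$ under $P$.

The conditional law of a core node given its $\pi$-predecessors is therefore its conditional law given its core predecessors. So the restriction of $\pi$ to the core has interaction order at most $k$ for the core marginal. Apply the downward induction of part (c) to the core alone, using only (II). It shows that this restriction is a topological sort of the core. Every core node thus has its generating conditional, and $E\subseteq G_\pi$. ∎

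### B.9 Proof of Proposition 1

Let the connected components of a sparsest DAG have sizes $m_1,m_2,\dots$. Then $s(P)\ge\sum_i(m_i-1)$. The components are mutually independent under $P$, so no $G_\pi$ has an edge between two of them. Hence
$$
|G_\pi|\le\sum_i\binom{m_i}2\le\frac p2\sum_i(m_i-1)\le\frac p2\,s(P).\qquad∎
$$

### B.10 Proof of Corollary 1

The distribution $P$ has a first-order representation, so Lemma 7 applies for every $1\le k\le p-1$. The case $k=p-1$ is the unrestricted program. Statements 1, 2 and 3 now follow from parts (c), (b) and (a) of Theorem 1, respectively. ∎
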